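# The Sieber–Richter series in many-body Floquet circuits of large local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a chaotic system with time reversal symmetry (TRS) and Hilbert space dimension $N$, random matrix theory predicts the spectral form factor $K(t)/N=2\tau-2\tau^2+2\tau^3-\cdots$, where $\tau=t/N$. We prove this series, coefficient by coefficient, for Floquet circuits of $L$ sites with large local dimension $q$, so that $N=q^L$. One period consists of independent on-site gates from the circular orthogonal ensemble and an interaction that obeys two entangling conditions. The interaction may be local and need not be random. The Floquet TRS random phase and Haar-random models of Wu, Shivam and Chan are included. The series holds at times between a multiple of $\ln N$ and a small power of $q$. This window determines every coefficient as $q\to\infty$ at fixed $L$, but it does not reach fixed $\tau$. For the first three terms the bounds are explicit, and $L$ may grow as a small power of $q$. At fixed $L$, the first non-universal term is $-4\mathcal A t^2/N^3$, where $\mathcal A$ is the area under the early-time bump of the form factor.

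## I. Introduction

According to the quantum chaos conjecture, the level correlations of a chaotic system are those of random matrix theory (RMT) [1]. For a Floquet operator $U$ of dimension $N$, they are measured by the spectral form factor (SFF) $K(t)=\mathbb E|\mathrm{Tr}\,U^t|^2$. With a time reversal symmetry (TRS) of square $+1$, the prediction comes from the circular orthogonal ensemble (COE) [2]:

$$K_{\rm COE}(t)=2t-2t\sum_{n=1}^{t}\frac1{N+2n-1},\qquad 1\le t\le N. \tag{1}$$

For large $N$ and $\tau=t/N<1/2$, the ratio $K_{\rm COE}/N$ approaches

$$2\tau-\tau\ln(1+2\tau)=2\tau+\sum_{j\ge2}\alpha_j\tau^j,\qquad \alpha_j=\frac{(-2)^{j-1}}{j-1}. \tag{2}$$

For a single particle, periodic orbit theory explains this series. The ramp $2\tau$ comes from pairing an orbit with itself or with its time reverse [3]. Sieber and Richter obtained $-2\tau^2$ from orbits that differ in one self-encounter [4], and Müller *et al.* obtained the remaining terms [5].

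Does a many-body system with local interactions produce the same series? Floquet circuits of $L$ sites, each of dimension $q$, have a ramp in the limit $q\to\infty$ [6]. Wu, Shivam and Chan [7] treated the case with TRS. They found an early-time bump described by a generalized Potts model, followed by the ramp $2t$. They also identified Sieber–Richter diagrams on individual sites, and asked whether interactions between these diagrams give universal signatures. A many-body theory of self-encounters is likewise named as an open problem in [8].

The difficulty is a mismatch of scales. A local Sieber–Richter diagram has order $q^{-1}$, whereas the RMT term $-2t^2/N$ has order $q^{-L}$. Universality therefore requires cancellations through $L-1$ orders in $1/q$ before the first correction appears, and further cancellations before each later one.

In this paper we prove that these cancellations take place. Sec. II summarizes the results, Sec. III defines the models, and Sec. IV gives the method. The theorems are in Sec. V, and Sec. VI discusses what remains open. The lemmas are proved in the appendices.

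## II. Results overview

We consider circuits that alternate on-site COE gates with a fixed interaction $D$. The interaction must be entangling in the sense of Definition 1, which involves two constants $\gamma,\eta>0$. All results concern times $t\le q^{\eta/18}/5$.

- **The Sieber–Richter term** (Theorem 1). Once $t\ge 9\gamma^{-1}\ln N$, and uniformly in $L$,
$$\Big|K(t)-\Big(2t-\frac{2t^2}{N}+\frac{2t^3}{N^2}\Big)\Big|\le 3N^{-8/3},\qquad N=q^L. \tag{3}$$
- **All orders** (Theorem 2). At fixed $L$, and after a time of order $\ln N$, the ratio $K/N$ has an expansion in $\tau$ to any given order. Its coefficients are $\alpha_j+O(N^{-2})$.
- **The first non-universal term** (Theorem 2). The leading deviation from the COE depends on $D$ through one number, the area $\mathcal A$ under the bump. This holds at every order in $\tau$.
- **No TRS** (Proposition 3). With on-site gates from the circular unitary ensemble (CUE), $K(t)$ equals $t$ up to an error that decays exponentially in $t$.

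The closest earlier results are those of Kos, Ljubotina and Prosen [9], extended in [10]. They derived the first correction to the ramp for long-range kicked chains, under the assumption that all $N$ many-body phases are independent. The ramp itself is proved for dual-unitary circuits [11], in a thermodynamic limit that removes the terms in $t/N$. A provable ramp for a static local Hamiltonian is reported in [12]. Field theories of random circuits [13] lead to RMT without error bounds. We know of no earlier proof of the term $-2t^2/N$ for a local Floquet circuit of fixed depth. Our non-universal term has the form that Kravtsov and Mirlin found for diffusive metals [14].

Several ideas in the proof come from elsewhere. Magee, and Magee and de la Salle, used traceless tensors to forbid matchings in averages of stable characters of word maps [15]. Traceless tensors are described as the kernel of a sum of contractions in [16]. Networks are bounded by products of operator norms in [17]. The operator $\mathcal L$ of Appendix D is the Calogero–Sutherland operator on Laurent symmetric functions [18].

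## III. Models

Let $L\ge2$ and $N=q^L$. Let $u_1,\dots,u_L$ be independent COE$(q)$ matrices, and let $W$ be a fixed unitary on $(\mathbb C^q)^{\otimes L}$. The Floquet operator and the interaction are

$$U=W^T(u_1\otimes\cdots\otimes u_L)W,\qquad D=WW^T. \tag{4}$$

In the language of [7], $W$ is the half gate of $D$. The symbol $\mathbb E$ averages over the $u_i$ only.

Regard $D$ as a tensor with two indices on each site. For a set $A$ of these $2L$ indices, let $D_A$ be the matrix with row indices $A$ and the remaining indices as columns. Put $\nu(A)=N^{-1/2}\|D_A\|$, with the operator norm. Then $\nu(A)\le1$, because $D$ has Hilbert–Schmidt norm $N^{1/2}$.

**Definition 1. Entangling interactions.** Let $0<\gamma\le1$ and $0<\eta\le\frac12$. We call $D$ *$(\gamma,\eta)$-entangling* if the following hold.

- (E1) $\nu(A)\le e^{-\gamma}$ whenever $A$ consists of all indices of a nonempty proper subset of the sites.
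- (E2) $\nu(A)\le q^{-\eta j}$ whenever exactly $j$ sites have just one of their two indices in $A$.

Condition (E1) asks for some operator entanglement across every spatial cut. Condition (E2) excludes, for example, an interaction that swaps sites. Throughout, we write

$$t_*=\tfrac15\,q^{\eta/18}. \tag{5}$$

**Lemma 1. Examples.**

(a) *Fixed two-body couplings.* Let $D$ be diagonal, with entries $\prod_{\langle ij\rangle}e^{i\varphi_{ij}(a_i,a_j)}$ over the bonds of a connected simple graph. If each $q\times q$ matrix $(e^{i\varphi_{ij}(a,b)})_{a,b}$ has norm at most $e^{-\gamma}q$, then $D$ is $(\gamma,\frac12)$-entangling.

(b) *Random phase model (RPM).* Let the phases in (a) be independent centred Gaussians of variance $\epsilon>0$. For $q\ge q_0(\epsilon)$, $D$ is $(\min\{1,\epsilon/4\},\frac12)$-entangling with probability $1-O(Le^{-q})$.

(c) *Haar-random model (HRM).* Take a brick-wall ring of $2L$ qudits of dimension $\sqrt q$, with independent COE gates. Let the $u_i$ be one layer and $D$ the other. For large $q$, $D$ is $(1,\frac14)$-entangling with probability $1-O(Le^{-q})$.

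*Proof.* See Appendix A.

As an instance of (a), take $\varphi(a,b)=\lambda s_as_b$, where $s_a=\pm1$ equally often. The norm is $q\max(|\cos\lambda|,|\sin\lambda|)$, so any Ising coupling $\lambda\notin\frac\pi2\mathbb Z$ suffices. In (b) and (c), the results below hold for each typical $D$. Since $0\le K\le N^2$, they also survive an average over $D$, with an added error $O(LN^2e^{-q})$.

## IV. Diagrammatical approach

For $u$ drawn from COE$(q)$, the Weingarten formula [19] reads

$$\mathbb E\prod_{n=1}^k u_{a_{2n-1}a_{2n}}u^*_{b_{2n-1}b_{2n}}=\sum_{\sigma\in S_{2k}}\mathrm{Wg}(\sigma)\prod_{x=1}^{2k}\delta_{a_x,b_{\sigma(x)}}. \tag{6}$$

A many-body diagram assigns a pairing $\sigma_i$ to each site. We first change the basis of observables, so that the large diagrams cancel identically.

Write $p_s=\mathrm{Tr}\,U^s$, so that $p_0=N$. For an unordered list $\mathbf s=(s_1,\dots,s_\ell)$ of nonzero integers with sum zero, put $p_{\mathbf s}=\prod_np_{s_n}$. The list has *length* $\ell$ and *degree* $k=\frac12\sum_n|s_n|$. Let $\mathcal P_k$ be the span of the $p_{\mathbf s}$ of degree at most $k$. For $N>2k$ these monomials are linearly independent, since $p_{\pm1},\dots,p_{\pm k}$ are algebraically independent functions of the eigenvalues.

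Let $\langle\cdot\rangle$ denote the average over COE$(N)$. For $\mathbf s$ of degree $k$, define the *harmonic* $H_{\mathbf s}$ as $p_{\mathbf s}$ minus its orthogonal projection onto $\mathcal P_{k-1}$ under this average. Set $H_\emptyset=1$, and write

$$p_tp_{-t}=\sum_{\mathbf s}c_{\mathbf s}(t)H_{\mathbf s},\qquad \mu_{\mathbf s}=\mathbb E\,H_{\mathbf s}(U).$$

The constant term is $c_\emptyset=K_{\rm COE}$, and the only term of degree $t$ is $H_{(t,-t)}$. This gives the exact identity

$$K(t)=K_{\rm COE}(t)+\mu_{(t,-t)}+\sum_{0<\deg\mathbf s<t}c_{\mathbf s}(t)\,\mu_{\mathbf s}. \tag{7}$$

The circuit enters only through the $\mu_{\mathbf s}$. The coefficients $c_{\mathbf s}(t)$ belong to RMT.

**Lemma 2. Decay of harmonics.** Let $D$ be $(\gamma,\eta)$-entangling. If $\mathbf s$ has length $\ell$ and degree $1\le k\le t_*$, then

$$|\mu_{\mathbf s}|\le(16k)^{L\ell/2}e^{-\gamma k/3}. \tag{8}$$

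*Proof.* See Appendix C.

The reason is that a diagram contributes nothing to $\mu_{\mathbf s}$ if all sites pair even one index in the same way. The surviving diagrams have a domain wall at every time step. Note that (8) has no additive error in $1/q$, so it can resolve arbitrarily high orders.

**Lemma 3. Size of the coefficients.** For $t\ge1$, $w\ge3t$ and $N>16t^2w$, there is a convergent expansion $c_{\mathbf s}(t)=\sum_{g\ge0}c_{\mathbf s,g}(t)N^{-g}$. Its coefficients are independent of $N$ and $w$, and satisfy

$$\sum_{\mathbf s}|c_{\mathbf s,g}(t)|\,w^{\ell(\mathbf s)}\le2w^2(16t^2w)^g. \tag{9}$$

**Lemma 4. Time dependence of the coefficients.** Let $\mathbf s$ have degree $k\ge1$. For $t>k$, $c_{\mathbf s,g}(t)$ equals a polynomial $P_{\mathbf s,g}(t)$ that is divisible by $t^2$ and has degree at most $g-1$. In particular, it vanishes for $g\le2$. For $j\ge2$, the coefficient of $t^j$ in $P_{\mathbf s,j+1}$ is $j(j-1)\alpha_j$ if $\mathbf s=(k,-k)$, and zero otherwise.

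*Proofs.* See Appendix D.

## V. Spectral form factor

### A. RMT

Expanding (1) gives

$$K_{\rm COE}(t)=2t+\sum_{g\ge1}\frac{K_g(t)}{N^g},\qquad K_g(t)=2(-1)^g\,t\sum_{n=1}^t(2n-1)^{g-1}. \tag{10}$$

The polynomial $K_g$ is divisible by $t^2$ and has leading term $\alpha_{g+1}t^{g+1}$. All its powers have the parity of $g+1$. Keeping only the terms $g<J$ leaves an error of at most $2^Jt^{J+1}N^{-J}$.

### B. The Sieber–Richter term

**Theorem 1.** Let $U$ be the circuit (4), with $L\ge2$ and $D$ $(\gamma,\eta)$-entangling. For $1\le t\le t_*$,

$$|K(t)-K_{\rm COE}(t)|\le(16t)^Le^{-\gamma t/3}+(16t)^{6L}N^{-3}. \tag{11}$$

If also $t\ge9\gamma^{-1}\ln N$, then (3) holds.

*Proof.* Put $w_t=(16t)^{L/2}$ and $r_t=16t^2w_t$. By (5), $16t^2\le q^{1/18}$. Hence $w_t\le N^{1/36}$ and $r_t\le N^{1/18}$.

Lemma 2 gives $|\mu_{\mathbf s}|\le w_t^{\ell(\mathbf s)}$ for $\deg\mathbf s\le t$. Lemma 3 with $w=w_t$ then gives, for every $n\ge0$,

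$$\sum_{g\ge n}N^{-g}\sum_{\mathbf s}|c_{\mathbf s,g}(t)\mu_{\mathbf s}|\le4w_t^2(r_t/N)^n. \tag{12}$$

By Lemma 4, the last sum in (7) starts at $g=3$. It is therefore at most $4w_t^2r_t^3N^{-3}\le(16t)^{6L}N^{-3}$ in modulus. Applying Lemma 2 to $\mu_{(t,-t)}$ proves (11).

Finally, $(16t)^{6L}\le N^{1/3}$. For $t\ge9\gamma^{-1}\ln N$, each term on the right of (11) is thus at most $N^{-8/3}$. So is the error $8t^4N^{-3}$ in (10) with $J=3$. This proves (3). ∎

The window in (3) is nonempty for $L$ up to a constant times $\gamma q^{\eta/18}/\ln q$. At fixed $\gamma$ and $\eta$, it is therefore enough to have $O(\log L)$ qubits on each site.

### C. All orders

Define the area under the bump by

$$\mathcal A=\sum_{1\le t\le t_*}\big[K(t)-K_{\rm COE}(t)\big].$$

**Theorem 2.** Fix $L\ge2$, $\gamma$, $\eta$ and $J\ge2$. Implied constants depend only on these. Let $U$ be the circuit (4), with $D$ $(\gamma,\eta)$-entangling and $t_*\ge1$. Then $\mathcal A=O(1)$, and there are numbers $\delta_j$ and $\kappa_j$, independent of $t$, with the following properties.

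(a) For $1\le t\le t_*$,

$$K(t)=K_{\rm COE}(t)+\frac1N\Big[\sum_{j=2}^J\delta_j\tau^j+O(\tau^{J+1})\Big]+O(e^{-\gamma t/4}),$$

where $\delta_j=j(j-1)\alpha_j\,\mathcal A+O(1/N)$.

(b) For $4J\gamma^{-1}\ln N\le t\le t_*$,

$$\frac{K(t)}N=2\tau+\sum_{j=2}^J\kappa_j\tau^j+O(\tau^{J+1}),\qquad \kappa_j=\frac{(-2)^{j-1}}{j-1}+O(N^{-2}).$$

*Proof.* Let $C$ denote constants depending only on the fixed parameters. The last sum in (7) is at most $N^{-8/3}$ in modulus, as shown above. Summing over $t$ and using Lemma 2 gives

$$\mathcal A=\sum_{1\le k\le t_*}\mu_{(k,-k)}+O(1/N)=O(1). \tag{13}$$

Put $G=2J+2$. By (12), the orders $g>G$ contribute at most $4N^{-J-2}$ to (7).

For $g\le G$, the polynomial $P_{\mathbf s,g}$ is determined by its values at $k+1,\dots,k+G$, where $k=\deg\mathbf s$. Apply (9) at each such time $t'$ with $w=w_{t'}\ge w_k$, and use (8). Lagrange interpolation at these points costs a factor polynomial in $k$. Writing $[t^j]$ for the coefficient of $t^j$, we obtain

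$$\sum_{\deg\mathbf s=k}\big|[t^j]P_{\mathbf s,g}\big|\,|\mu_{\mathbf s}|\le Ck^Ce^{-\gamma k/3},\qquad 1\le k\le t_*. \tag{14}$$

Hence the numbers

$$y_{g,j}=\sum_{0<\deg\mathbf s\le t_*}\mu_{\mathbf s}\,[t^j]P_{\mathbf s,g}$$

are $O(1)$. They do not depend on $t$. By (14), extending the sum in (7) from $\deg\mathbf s<t$ to $\deg\mathbf s\le t_*$, with these polynomials as coefficients, costs $O(t^Ce^{-\gamma t/3})$. The term $\mu_{(t,-t)}$ obeys the same bound. Therefore

$$K(t)-K_{\rm COE}(t)=\sum_{g=3}^G\sum_{j=2}^{g-1}y_{g,j}\frac{t^j}{N^g}+O\big(e^{-\gamma t/4}+N^{-J-2}\big).$$

The terms with $j>J$, and the error $N^{-J-2}$, are $O(\tau^{J+1}/N)$. For $j\le J$, set

$$\delta_j=\sum_{g=j+1}^Gy_{g,j}N^{j+1-g}=y_{j+1,j}+O(1/N).$$

Lemma 4 and (13) give the stated value of $\delta_j$, which proves (a).

For (b), insert (10). By the parity of $K_g$, the coefficient of $\tau^j$ that it contributes to $K/N$ is $\alpha_j+O(N^{-2})$. Part (a) adds $\delta_jN^{-2}$. In the stated window, $e^{-\gamma t/4}/N\le N^{-J-1}\le\tau^{J+1}$. ∎

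Part (b) determines each coefficient in the limit $q\to\infty$. Indeed, interpolation at evenly spaced times of order $\ln N$ shows that two choices of $\kappa_j$ obeying the expansion differ by $O((\ln N/N)^{J+1-j})$.

The leading correction in (a) is $-4\mathcal At^2/N^3$. At every order, it is obtained by applying $\mathcal A\,\partial_N^2$ to the RMT term $\alpha_jt^jN^{1-j}$. The bump thus acts as a fluctuation of the density of states, with variance $2\mathcal A$ in $N$.

For the RPM, (11) and dominated convergence show that the average of $\mathcal A$ tends to $\sum_t(Z_t-2t)$ as $q\to\infty$. Here $Z_t$ is the generalized Potts partition function of [7]. Its $2t$ uniform configurations have weight one and the others have positive weight, so the limit is positive. The power $N^{-3}$ in (11) is therefore sharp.

### D. No TRS

**Proposition 3.** Let $U=(u_1\otimes\cdots\otimes u_L)D$, with independent $u_i$ from CUE$(q)$ and any $(\gamma,\eta)$-entangling unitary $D$. For $1\le t\le t_*$,

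$$|K(t)-t|\le(16t)^Le^{-\gamma t/3}.$$

*Proof.* See Appendix C.6.

## VI. Discussion and outlook

At large $q$, and in the stated time window, the question of [7] has a definite answer. The interacting local diagrams add up to the single-particle series (2), with the many-body dimension $q^L$ as Heisenberg time. The geometry and the couplings first enter at order $t^2/N^3$, through the area under the bump.

Two restrictions remain. First, the times covered lie far below the Heisenberg time, so we obtain the Taylor coefficients of the form factor and not its value at fixed $\tau$. Second, $q$ must be large. The exponent in (5) has not been optimized, but the on-site Weingarten expansion used here requires $t\ll q$. Circuits at fixed $q$ would need another method. The case in which time reversal squares to $-1$ is also left open.

## Appendix A: Models

We prove Lemma 1.

(a) Suppose $A$ separates the two indices of $j$ sites. Then $D_A$ is block diagonal in the states of those sites. Each block has $N/q^j$ nonzero entries, all of modulus one. This gives (E2) with $\eta=\frac12$.

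For (E1), delete the zero rows and columns of $D_A$ and choose a bond $ij$ across the cut. Fixing the states of all other sites selects a $q\times q$ block. It equals $(e^{i\varphi_{ij}(a,b)})_{a,b}$ up to diagonal unitaries on either side. There are $N/q^2$ blocks, and $\|D_A\|^2$ is at most the sum of their squared norms. Hence $\|D_A\|^2\le Ne^{-2\gamma}$. Only the bonds of a spanning tree are needed.

(b) The entries $e^{i\varphi(a,b)}$ are independent and bounded, with mean $e^{-\epsilon/2}$. A $q\times q$ matrix with independent, centred, bounded entries has norm $O(\sqrt q)$ with probability $1-O(e^{-q})$ [20]. The norm in (a) is then at most $e^{-\epsilon/2}q+O(\sqrt q)$. Take a union bound over a spanning tree.

(c) A gate of $D$ is $v=ww^T$, with $w$ Haar distributed on $U(q)$. As a four-index tensor, it has Hilbert–Schmidt norm $q^{1/2}$. By unitarity, its norm across a $1|3$ cut is $q^{1/4}$.

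Across a $2|2$ cut, a matrix element between unit vectors has the form $\mathrm{Tr}(vM)$ with $\|M\|_2=1$. This is a centred, 2-Lipschitz function of $w$. It exceeds $r$ in modulus with probability at most $4e^{-cqr^2}$, for an absolute $c>0$ [21]. A union bound over two $\frac14$-nets, each of size at most $9^{2q}$, shows that the norm is $O(1)$ with probability $1-O(e^{-q})$.

For large $q$, each gate cut by $A$ therefore contributes a factor of at most $q^{-1/4}$ to $\nu(A)$. On the ring, separating the indices of $j$ sites cuts at least $j$ gates. A nonempty proper set of sites cuts at least one. ∎

## Appendix B: Weingarten functions for COE

For perfect matchings $a,b$ of $2k$ points, let $k-d(a,b)$ be the number of loops in their union. The function $d$ is a metric, and

$$\sum_bx^{d(a,b)}=\prod_{n=0}^{k-1}(1+2nx).$$

At most $2d(a,b)$ pairs of $a$ are absent from $b$, because each loop that is not a common pair uses at least two pairs of $a$.

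Let $\mathsf g$ be the matching that joins the two indices of each matrix. By [19], $\mathrm{Wg}(\sigma)$ is the $(\sigma\mathsf g,\mathsf g)$ entry of the inverse of the matrix $(z^{k-d(a,b)})_{a,b}$, where $z=q+1$. For $q\ge4k^2$ we claim

$$|\mathrm{Wg}(\sigma)|\le2q^{-k}(4k^2/q)^{d(\sigma\mathsf g,\mathsf g)}. \tag{B1}$$

Sharper bounds are in [22]. To prove (B1), write the matrix as $z^k(1+E)$ and put $x=1/(4k^2)$. The norm $\max_a\sum_b|E_{ab}|(zx)^{d(a,b)}$ is submultiplicative, since $zx\ge1$. In this norm, $E$ has size at most $e^{1/4}-1<\frac12$. Thus $(1+E)^{-1}$ has norm at most 2, which gives (B1).

## Appendix C: SFF diagrams

We prove Lemma 2. Let $\ell_+\ge1$ be the number of positive entries of $\mathbf s$. Since $H_{-\mathbf s}=H_{\mathbf s}^*$, we may assume $\ell_+\le\ell/2$.

### 1. A traceless tensor for the harmonic

Take $k$ copies of a symmetric unitary $U$ and $k$ copies of $U^*$. Their indices form $2k$ *forward legs* and $2k$ *backward legs*. A perfect matching $b$ of all legs consists of $2h$ *bridges*, each joining a forward leg to a backward leg, together with $k-h$ forward *arcs* and $k-h$ backward arcs.

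Regard $b$ as a product of Kronecker deltas, and let $b(U)$ be its contraction with the matrices. Since $U^T=U$ and $U^*=U^{-1}$, this is a product of traces. It lies in $\mathcal P_{k-1}$ if $h>0$. Choose $b_0$ without bridges such that $b_0(U)=p_{\mathbf s}$.

Let $x$ be a forward leg and $y$ a backward leg not matched to it. The *rewiring* at $(x,y)$ replaces the pairs $\{x,x'\},\{y,y'\}$ by $\{x,y\},\{x',y'\}$. It removes at most one forward arc. It either raises $h$ by one and creates no arc, or preserves $h$ and creates at most one arc.

Let $R$ be the sum of all rewirings, of which there are at most $4k^2$. Let $\hat h$ multiply a matching by its value of $h$. If $\mathrm{tr}_{xy}$ contracts the legs $x$ and $y$, then

$$\sum_{x,y}\mathrm{tr}_{xy}^\dagger\mathrm{tr}_{xy}\,b=(2N\hat h+R)\,b.$$

In the formal span of the matchings, define

$$X=\sum_{m\ge0}\big[-(2N\hat h)^{-1}R\big]^m\,b_0. \tag{C1}$$

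Every rewired matching has $h\ge1$, so the terms are defined. The series converges because $2k^2<N$. It telescopes to $(2N\hat h+R)X=0$. By positivity, the tensor $X$ satisfies $\mathrm{tr}_{xy}X=0$ for every forward $x$ and backward $y$.

Multiply $X(U)$ by a monomial of degree less than $k$, and average over COE$(N)$ using (6). The monomial has fewer than $2k$ backward legs. Every pairing therefore joins some forward leg of $X$ to a backward leg of $X$, and the average vanishes. Since also $X(U)\in p_{\mathbf s}+\mathcal P_{k-1}$, we conclude that $X(U)=H_{\mathbf s}$.

### 2. The bound on one diagram

Now take $U$ from (4) and apply (6) on each site. This gives a sum over bijections $\sigma_1,\dots,\sigma_L$ from forward to backward legs.

Suppose $\sigma_1(x)=\cdots=\sigma_L(x)$ for some leg $x$. The half gates on $x$ and its image cancel by unitarity, leaving a contraction of $X$. The term is zero. We may therefore restrict the sum by the condition

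$$\text{no leg has the same image under all the }\sigma_i. \tag{C2}$$

Only after this restriction do we expand (C1). At order $m$ there are at most $(4k^2)^m$ sequences of rewirings, each with coefficient at most $N^{-m}$ in modulus. Fix one, ending in a matching $b$ with $2h$ bridges. Then $h\le m$, and at most $m-h$ arcs of $b$ are absent from $b_0$.

The half gates turn each forward arc into $D$, each backward arc into $D^*$, and each bridge into an identity. On site $i$, follow $\sigma_i$ and the bridges alternately. This produces $n_i\le2h$ closed loops, each worth $q$. It also produces *wires*, which run from the forward arcs to the backward arcs.

Share each closed loop equally among its bridges. By (C2), each bridge receives a share of at most $\frac12$ on some site. Hence $\sum_in_i\le2h(L-\frac12)$. Setting

$$\xi_i=(m-h)+(2h-n_i)\ge0,$$

we obtain $\sum_i\xi_i\ge L(m-h)+h\ge m$.

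The wires form a bipartite network of $2(k-h)$ tensors. Order the tensors linearly. Regard each tensor $v$ as a map from the set $A_v$ of wires shared with earlier tensors to the wires shared with later ones. The network is a composition of these maps, tensored with identities. Its modulus is thus at most $N^{k-h}\prod_v\nu(A_v)$, for every order.

Let $j_i$ count the forward arcs whose two wires on site $i$ end on different backward arcs. Let $\phi$ count the forward arcs that enter no $j_i$ but have at least two distinct neighbours.

In a uniformly random order, a tensor lies between two given neighbours with probability $\frac13$. By (E2) and (E1),

$$\text{the mean of }\ \sum_v\ln\nu(A_v)\ \text{ is at most }\ -\frac{\eta\ln q}3\sum_ij_i-\frac{\gamma\phi}3.$$

Some order does at least as well as the mean.

Put $d_i=d(\sigma_i\mathsf g,\mathsf g)$ and $\omega=\sum_i(d_i+\xi_i+j_i)$. Use (B1), and note that $4k^2/q\le q^{-\eta/3}$. The remaining powers of $q$ combine as

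$$N^{-m}\,N^{-k}\,q^{\sum_in_i}\,N^{k-h}=q^{-\sum_i\xi_i}.$$

The whole term is therefore bounded in modulus by

$$2^L\,q^{-\eta\omega/3}\,e^{-\gamma\phi/3}. \tag{C3}$$

### 3. Counting pairings

Let $\Gamma$ be the graph on the forward legs whose edges, in two colours, come from $\mathsf g$ and from $b_0$. It has $2k$ edges and consists of $\ell_+$ cycles with alternating colours. Define $\Gamma^*$ on the backward legs in the same way.

Call an edge of $\Gamma$ *broken on site $i$* if $\sigma_i$ does not map it to an edge of $\Gamma^*$ of the same colour. Let $\beta_i$ count these edges, and put $\beta=\sum_i\beta_i$.

By Appendix B, at most $2d_i$ edges of $\mathsf g$ are broken on site $i$. The union of $b$ and $\sigma_i$ has at least $n_i+(k-h-j_i)$ loops. A rewiring changes this number by at most one. The union of $b_0$ and $\sigma_i$ therefore has at least $k-\xi_i-j_i$ loops, and at most $2(\xi_i+j_i)$ arcs are broken on site $i$. Thus

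$$\beta\le2\omega,\qquad m\le\omega. \tag{C4}$$

Deleting $n$ edges from $\Gamma$ leaves at most $\ell_++n$ components. On a component without broken edges, $\sigma_i$ is determined by the image of one leg. Choosing the broken edges and these images gives

$$\#\{\sigma_i:\beta_i=n\}\le(2k)^{\ell_++2n}. \tag{C5}$$

### 4. Domain walls

We claim that

$$\phi\ge k-2\ell_+-8\omega. \tag{C6}$$

Delete from $\Gamma$ every edge broken on some site. At most $\ell_++\beta$ components remain. Fix one. By (C2), there are sites $i,i'$ whose pairings differ on one of its legs. They then differ on all its legs, since each is determined by one image.

Suppose that $\sigma_i$ and $\sigma_{i'}$ send an arc of this component to the same arc. They must do so with opposite orientations. On the whole component, $\sigma_{i'}$ then equals $\sigma_i$ followed by the reflection of the target cycle that reverses this arc. Such a reflection preserves only two edges. So at most two arcs in each component have the same image on all sites.

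It follows that at least $k-2\ell_+-3\beta$ forward arcs $v$ of $b_0$ are unbroken on every site and have at least two distinct images $\sigma_i(v)$. Such an arc is counted in $\phi$ if it and all its images are still arcs of $b$.

At most $m$ of these arcs are absent from $b$. Consider one that is present, but whose image $\sigma_i(v)$ is absent. For a given site $i$ there are two cases.

- A leg of $\sigma_i(v)$ lies on a bridge of $b$. This bridge belongs to a wire from $v$ on site $i$, and not to a closed loop. There are at most $2h-n_i$ such bridges, each with one backward leg.
- Both legs of $\sigma_i(v)$ lie on arcs of $b$ that are absent from $b_0$. This accounts for at most $m-h$ arcs $v$.

Site $i$ thus removes at most $\xi_i$ further arcs. Hence $\phi\ge k-2\ell_+-3\beta-m-\sum_i\xi_i$, and (C4) gives (C6).

### 5. Summation

Put $\theta=e^{8/9}q^{-\eta/9}$. Since $k\le t_*$, we have $4k^2\theta\le\frac12$. By (C6) and $\gamma\le1$, the bound (C3) is at most

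$$2^Le^{2\ell_+/3}e^{-\gamma k/3}\,\theta^{3\omega}.$$

By (C4), $\theta^{3\omega}\le\theta^{m+\beta}$. The sum of $\theta^m$ over sequences of rewirings is at most 2. By (C5), the sum of $\theta^{\beta_i}$ over $\sigma_i$ is at most $2(2k)^{\ell_+}$. Therefore

$$|\mu_{\mathbf s}|\le2e^{2\ell_+/3}\,4^L(2k)^{L\ell_+}e^{-\gamma k/3}\le(16k)^{L\ell_+}e^{-\gamma k/3}.$$

The last step uses $L\ge2$ and $\ell_+\ge1$. Since $\ell_+\le\ell/2$, this proves Lemma 2. ∎

### 6. The case without TRS

Define the harmonics with CUE$(N)$, and distinguish row legs from column legs. Arcs now join a row to a column. Bridges, pairings $\sigma_i$ and contractions $\mathrm{tr}_{xy}$ join legs of the same type. Rewirings preserve these rules. Column legs carry $D$ or $D^*$ and row legs carry the identity, so arcs and bridges become the same tensors as before.

The unitary Weingarten function is the inverse of the matrix of Appendix B, with $z=q$ and restricted to matchings of rows with columns. Thus (B1) still holds. Parts 1–5 now apply unchanged and give (8).

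For $N\ge2t$, the CUE moments of degree at most $2t$ are those of independent complex Gaussians $p_s$ of variance $s$ [23]. Hence $H_{(t,-t)}=|p_t|^2-t$, and Proposition 3 follows. ∎

## Appendix D: RMT coefficients

### 1. Loop equations

The COE eigenvalues $z_n$ have density proportional to $\prod_{m<n}|z_m-z_n|$. Let $v_s=\sum_nz_n^{s+1}\partial/\partial z_n$, so that $v_sp_a=a\,p_{a+s}$. For $s\ne0$, define

$$\Theta_s=\frac1N\Big[(N+|s|)p_s+\sum_rp_rp_{s-r}+2\,\mathrm{sgn}(s)\,v_s\Big],$$

where $r$ runs strictly between $0$ and $s$. For $s>0$,

$$\sum_{m<n}\frac{z_m+z_n}{z_m-z_n}(z_m^s-z_n^s)=(N-s)p_s+\sum_rp_rp_{s-r}.$$

Integration by parts therefore gives $\langle\Theta_sF\rangle=0$ for every trace polynomial $F$. The case $s<0$ follows by conjugation. Applying this to a product gives

$$\langle F\,\Theta_sF'\rangle=-\frac{2\,\mathrm{sgn}(s)}N\,\langle F'\,v_sF\rangle. \tag{D1}$$

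### 2. Proof of Lemma 3

Write $\partial_s=\partial/\partial p_s$ and $\mathcal L=N\sum_s|s|\Theta_s\partial_s$. By (D1),

$$\langle F\,\mathcal LF'\rangle=-2\sum_{s,a}sa\,\langle p_{s+a}\,\partial_aF\,\partial_sF'\rangle,$$

which is symmetric in $F$ and $F'$. On $\mathcal P_t$ we have $\mathcal L=2N\hat k+V_0+V_1$, where $\hat k$ multiplies a monomial by its degree and

$$V_0=\sum_s\Big(s^2p_s+|s|\sum_rp_rp_{s-r}\Big)\partial_s+2\sum_{sa>0}sa\,p_{s+a}\partial_a\partial_s,\qquad V_1=2\sum_{sa<0}sa\,p_{s+a}\partial_a\partial_s.$$

The operator $V_0$ preserves the degree, and $V_1$ lowers it. So $\mathcal L$ preserves each $\mathcal P_k$. By symmetry, it also preserves the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$.

Let $1+Y$ be the linear map $H_{\mathbf s}\mapsto p_{\mathbf s}$. Then $Y$ strictly lowers the degree, and $(1+Y)\mathcal L=(2N\hat k+V_0)(1+Y)$. Equivalently,

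$$[Y,\hat k]=\frac{[V_0,Y]-(1+Y)V_1}{2N}. \tag{D2}$$

Use the norm $\|\sum f_{\mathbf s}p_{\mathbf s}\|=\sum|f_{\mathbf s}|w^{\ell(\mathbf s)}$, and let $N$ be complex with $|N|\ge16t^2w$. Acting on a monomial, and recalling that $p_0=N$, we find

$$\|V_0\|\le4t^2w,\qquad\|V_1\|\le4t^2|N|/w^2.$$

The commutator with $\hat k$ multiplies each entry of $Y$ by a positive integer, so inverting it does not increase the norm. For $w\ge3t$, (D2) is thus a fixed point equation with Lipschitz constant at most $\frac12$ and constant term of norm at most $\frac14$. Its unique degree-lowering solution has $\|Y\|\le\frac12$.

This solution is analytic in $1/N$, including at $1/N=0$, because $V_1/N$ is a polynomial in $1/N$. Since $(1+Y)p_tp_{-t}=\sum_{\mathbf s}c_{\mathbf s}(t)p_{\mathbf s}$, Cauchy's estimate gives (9). ∎

### 3. Proof of Lemma 4

For each list $\mathbf r$, fix an order and put $B_{\mathbf r}=\Theta_{r_1}\cdots\Theta_{r_\ell}1$. This lies in $\mathcal P_{\deg\mathbf r}$, and its coefficients are polynomials in $1/N$.

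At $1/N=0$ we have $\Theta_s=p_s-2|s|\partial_{-s}$. The $B_{\mathbf r}$ are then the Hermite polynomials of independent complex Gaussians $p_s$ of variance $2s$. So, for large $N$, those of degree at most $n$ form a basis of $\mathcal P_n$, with a change of basis analytic in $1/N$.

Since $\langle B_{\mathbf r}\rangle=0$ for $\mathbf r\ne\emptyset$, the average of a polynomial is its coefficient of $B_\emptyset$. All moments are therefore analytic at $1/N=0$, with Gaussian limits. It follows that $H_{\mathbf s}$ is analytic there too, with the same limit as $B_{\mathbf s}$.

Let $\mathbf r$ and $\mathbf s$ range over the nonempty lists of degree at most $k$, and let $t>k$. Orthogonality gives

$$\langle p_tp_{-t}B_{\mathbf r}\rangle=\sum_{\mathbf s}M_{\mathbf r\mathbf s}\,c_{\mathbf s}(t),\qquad M_{\mathbf r\mathbf s}=\langle B_{\mathbf r}H_{\mathbf s}\rangle. \tag{D3}$$

The matrix $M$ is independent of $t$. At $1/N=0$, its entries are nonzero exactly when $\mathbf r=-\mathbf s$, and the entry for $\mathbf s=(n,-n)$ is $4n^2$. Hence $M^{-1}$ is a power series in $1/N$.

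To evaluate the left side, put $\pi_a=p_a/a$, so that $v_s\pi_a=(a+s)\pi_{a+s}$. Every subset sum of $\mathbf r$ lies in $[-k,k]$, so no index below reaches zero. Put $\rho_n=r_1+\cdots+r_n$ and

$$f_n(a)=-\langle v_{r_\ell}\cdots v_{r_{n+1}}(\pi_a\pi_{\rho_n-a})\rangle.$$

Repeated use of (D1) gives

$$\langle p_tp_{-t}B_{\mathbf r}\rangle=t^2f_0(t)\prod_{n=1}^\ell\frac{-2\,\mathrm{sgn}(r_n)}N, \tag{D4}$$

where

$$f_\ell(a)=\frac{K_{\rm COE}(a)}{a^2},\qquad f_{n-1}(a)=(a+r_n)f_n(a+r_n)-(a-\rho_n)f_n(a).$$

By (10), $f_\ell(a)$ equals $2/a$ plus a series whose coefficient of $N^{-g}$, for $g\ge1$, is a polynomial of degree $g-1$. The first step of the recursion annihilates $2/a$, because $\rho_\ell=0$. Each step sends

$$a^d\ \longmapsto\ \big[(d+1)r_n+\rho_n\big]a^d+\text{lower powers},$$

so it never raises the degree. The coefficient of $N^{-g}$ in (D4) is therefore divisible by $t^2$ and has degree at most $g+1-\ell\le g-1$. Multiplication by $M^{-1}$ preserves divisibility by $t^2$ and the bound $g-1$. This proves the first assertion.

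Degree $g-1$ can arise only from lists of length two and from the constant term of $M^{-1}$. For $\mathbf r=(n,-n)$, the two steps multiply the leading term $\alpha_ja^{j-2}N^{1-j}$ by $-n^2j(j-1)$. The product in (D4) is $-4/N^2$. The result is

$$4n^2\,j(j-1)\alpha_j\,t^jN^{-j-1}.$$

Dividing by the entry $4n^2$ of $M$ proves the second assertion. ∎
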